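# Limits of Linear Gradient-Free Consensus Methods for a Convex Sum of Non-Convex Cost Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far Pang and Hu's gradient-free distributed method can be improved by tuning its step-size $\alpha_k$ and smoothing parameter $\mu_k$. The local costs are Lipschitz and may be non-convex, their sum is convex, and the network and the dimension (at least two) are fixed. On every strongly connected digraph of diameter at least three, the best worst-case error of the $T$-th iterate, over all non-increasing schedules in $(0,1]$, is $\Theta(T^{-1/3})$. For gradient tracking and EXTRA with the same oracle it is $\Theta(T^{-2/5})$, on every connected undirected graph with at least three agents and for almost all symmetric weights. With convex local costs, all these methods attain $O(T^{-1/2}\log T)$.

For the same methods and networks, we find the threshold for exact convergence when $\alpha_k\propto(k+1)^{-a}$, $1/2<a\le1$, and $\mu_k\propto(k+1)^{-b}$, $b>0$. If $b<a$ and the solution set is bounded, the agents approach that set with probability 1. If $b\ge a$, there are instances on which agents started at the unique minimizer run off to infinity with probability arbitrarily close to 1.

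## I. Introduction

Agents who minimize a sum of private costs can disguise those costs by adding masks that sum to zero. The global cost stays convex, but the local costs need not. Pang and Hu [1] solve such problems from function values alone, assuming only that the local costs are Lipschitz. They combine Gaussian smoothing [2] with surplus-based consensus [3]. For a fixed smoothing parameter $\mu$, their limiting optimality gap is $O(\mu)$.

The natural improvement is to let $\mu$ tend to zero, in the hope of recovering exact convergence and the rate known for convex local costs. This paper determines how much of that is possible, for their method and for a class of linear consensus methods that contains it.

### A. Motivating Example

Give three agents the masks $h_i(x)=\omega^{-1}\sin(\omega x+2\pi i/3)$. They are 1-Lipschitz, and they cancel when evaluated at a common point. A consensus method evaluates them at slightly different points. If agent $i$ is displaced by its neighbor's last step, then
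$$\sum_{i=1}^3h_i'\big(x-\alpha h_{i+1}'(x)\big)=-\tfrac{3\sqrt3}{4}\alpha\omega+O(\alpha^2\omega^2)\qquad\text{for every }x .$$
The masks therefore exert a force of constant sign.

Smoothing removes only frequencies above $1/\mu$, so this force can have size $\alpha/\mu$. Balancing it against the usual errors $\mu$ and $1/(\alpha T)$ suggests the rate $T^{-1/3}$. If a method removes the mean displacement, a force of size $(\alpha/\mu)^2$ may remain, which suggests $T^{-2/5}$. This calculation is only a guide. The proofs must also handle the oracle noise, the memory of the method, and time-varying parameters.

### B. Literature Review

Gade and Vaidya [4] proved that consensus-based projected gradient descent minimizes a convex sum of non-convex functions over a compact set when the local gradients are Lipschitz. Liu and Low [5] obtained rates for smooth components and a strongly convex sum. For non-smooth costs, Scaman et al. [6] observed that their randomized smoothing method needs only a convex sum. That method uses subgradients and broadcasts a common query point, so it has no consensus error. The closest work to ours is [1], which keeps $\mu$ fixed and gives no rate.

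Gradient-free consensus methods for convex local costs are studied in [7]–[9], including exact convergence [8]. Lower bounds for decentralized stochastic gradient descent [10] and gradient tracking [11] measure the effect of the network on convex quadratic costs. We know of no earlier tight rate, or sharp condition on $\mu_k$, for consensus methods in the setting of [1].

We borrow three ideas. Transport driven by state-dependent noise is the ratchet effect of Büttiker and Landauer [12], [13]. Our correction terms follow the perturbed test function method [14]. Our last-iterate upper bound adapts the moving reference point of Zamani and Glineur [15], which was extended to stochastic methods in [16].

There are three contributions. They concern linear time-invariant consensus methods that satisfy one of two explicit matrix conditions, called order $p=1$ and order $p=2$, in dimension at least two.

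1. No non-increasing schedules in $(0,1]$ give a worst-case last-iterate error below a constant times $T^{-p/(2p+1)}$ (Theorem 1).
2. Constant parameters attain this rate. Convex local costs, or non-monotone step-sizes, allow $T^{-1/2}$ up to logarithms (Theorem 2).
3. For power-law schedules with step-size exponent in $(1/2,1]$, exact convergence holds on all instances with a bounded solution set when $\mu_k$ decays more slowly than $\alpha_k$. When it decays at least as fast, the iterates can diverge (Theorem 3).

Section II sets up the problem and Section III proves the theorems. Section IV computes the order of four standard methods.

**Notations:** The all-ones vector in $\mathbb R^n$ is $\mathbf 1$, and $P=I-\mathbf 1\mathbf 1^T/n$ is the projection onto $\mathbf 1^\perp$. The entrywise product is $\circ$, and $[x]_j$ is the $j$-th coordinate of $x$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the method (including its network) and the dimension. Their values may change from line to line.

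## II. Problem Formulation

### A. Problem Definition

A group of $n$ agents minimizes $f(x)=\sum_{i=1}^nf_i(x)$ over $\mathbb R^m$, where $m\ge2$. The optimal value is $f^\star$ and the solution set is $\mathcal X^\star$.

**Assumption 1.** Each $f_i$ is 1-Lipschitz, $f$ is convex, and $\mathcal X^\star\ne\emptyset$.

The schedules $\alpha_k\ge0$ and $\mu_k>0$ are deterministic. At iteration $k$, agent $i$ forms the oracle of [1], [2],
$$g_k^i=\frac{f_i(x_k^i+\mu_k\zeta_k^i)-f_i(x_k^i)}{\mu_k}\,\zeta_k^i,\tag{1}$$
where the $\zeta_k^i$ are independent standard Gaussian vectors. Let $\mathcal F_k$ be generated by the vectors drawn before iteration $k$, and write $\mathbf E_k=\mathbf E[\,\cdot\mid\mathcal F_k]$. The $n\times m$ matrices $\mathbf x_k$ and $\mathbf g_k$ have rows $x_k^i$ and $g_k^i$.

**Assumption 2.** All agents start at a common point $x_0$, and
$$\mathbf x_k=\mathbf 1x_0^T-\sum_{l=1}^k\Big(\frac{\mathbf 1\mathbf 1^T}n+Q_l\Big)\alpha_{k-l}\mathbf g_{k-l},\tag{2}$$
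where the $Q_l$ are fixed matrices with $\|Q_l\|\le\Gamma\gamma^l$ for some $\Gamma>0$ and $\gamma\in(0,1)$.

Define
$$Z_l=\sum_{r\ge l}Q_r,\qquad Z=Z_1,\qquad S=\sum_{l\ge1}Q_l\circ Q_l .\tag{3}$$
The matrix $Z$ gives the consensus error caused by a constant input. The matrix $S$ gives the variance of the consensus error caused by independent noise.

**Definition 1.** The method has *order 1* if $PZP$ is not a scalar multiple of $P$. It has *order 2* if $n\ge3$, $Z=0$ and $PSP\ne0$.

Fix any agent $i$. For given schedules, $\mathrm{err}_T$ is the supremum of $\mathbf E[f(x_T^i)]-f^\star$ over all instances that satisfy Assumption 1 and $\operatorname{dist}(x_0,\mathcal X^\star)\le1$. Both assumptions are in force throughout.

### B. Preliminaries

Let $f_{i,\mu}(x)=\mathbf E[f_i(x+\mu\zeta)]$ for a standard Gaussian vector $\zeta$, and let $f_\mu=\sum_if_{i,\mu}$.

**Lemma 1** (see [2]). The function $f_\mu$ is convex, $|f_{i,\mu}-f_i|\le\sqrt m\mu$, and $\mathbf E_k[g_k^i]=\nabla f_{i,\mu_k}(x_k^i)$. Moreover, $\|\nabla f_{i,\mu}\|\le1$ and $\|\nabla^jf_{i,\mu}\|\le C\mu^{1-j}$ for $j=2,3$.

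The last bound follows by placing one derivative on $f_i$ and the others on the Gaussian density.

Put $\rho=\sqrt\gamma$ and
$$\beta_k=\max_{0\le l\le k}\rho^l\alpha_{k-l},\qquad w_k=1+\max_i\|\zeta_k^i\|^2,\qquad\xi_k=\sum_{l=0}^k\rho^lw_{k-l}.$$
Since $\beta_k=\max(\alpha_k,\rho\beta_{k-1})$, the sequence $\beta_k$ is non-increasing whenever $\alpha_k$ is.

In a statement about iteration $k$, the symbol $\mathcal O(y)$ denotes a random quantity of norm at most $C\xi_k^Cy$. Each moment of $\xi_k$ is bounded uniformly in $k$, and $\mathbf E_k[\xi_k^q]\le C_q\xi_k^q$. Hence $\mathbf E_k[\mathcal O(y)]=\mathcal O(y)$ when $y$ is $\mathcal F_k$-measurable.

Define the averaged state by $\bar x_0=x_0$ and $\bar x_{k+1}=\bar x_k-\frac{\alpha_k}n\sum_ig_k^i$. Let
$$\mathbf e_k=-\sum_{l=1}^kQ_l\alpha_{k-l}\mathbf g_{k-l},\qquad\mathbf u_k=-\sum_{l=1}^kZ_l\alpha_{k-l}\mathbf g_{k-l},$$
with rows $e_k^i$ and $u_k^i$. By (2), $e_k^i=x_k^i-\bar x_k$.

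**Lemma 2.** The matrices $\mathbf e_k,\mathbf e_{k+1},\mathbf u_k,\mathbf u_{k+1}$ are $\mathcal O(\beta_k)$, and
$$\mathbf u_k-\mathbf u_{k+1}=\mathbf e_k+\alpha_kZ\mathbf g_k .\tag{4}$$

*Proof:* The bounds follow from $\|g_k^i\|\le w_k$ and $\gamma^l\alpha_{k-l}\le\rho^l\beta_k$. The identity follows from $Z_l-Z_{l+1}=Q_l$. $\square$

The hard instances act along the first coordinate. We write $\theta_k=[\bar x_k]_1$ and $\Delta_k=\theta_{k+1}-\theta_k$. The first columns of $\mathbf e_k,\mathbf u_k,\mathbf g_k$ are denoted by $e_k,u_k,g_k\in\mathbb R^n$.

## III. Main Results

We first construct masks that push the agents away from the origin, and then derive the theorems from them.

### A. Construction of the Masks

The mask of agent $i$ will have slope $U_i(\omega[x]_1)$ in the first coordinate and slope $V_i$ in the second. Here $U:\mathbb R\to\mathbf 1^\perp$ and $V\in\mathbf 1^\perp\setminus\{0\}$, so the masks sum to zero. Define
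$$\Sigma=2U\circ U+V\circ V,\qquad\sigma^2=\frac{\mathbf 1^T\Sigma}{n^2},\qquad D=\begin{cases}\frac1n\,U'^TZU,&p=1,\\[2pt]-\frac1{2n}\,U''^TS\Sigma,&p=2.\end{cases}\tag{5}$$
The functions $D$ and $\sigma^2$ will be the effective drift and variance of $\theta_k$.

**Lemma 3.** Let the method have order $p\in\{1,2\}$. There exist such a vector $V$ and smooth functions $U,\Psi,\psi$ with the following properties.

1. $\|U\|\le1/4$, $\|V\|\le1/4$, and $\psi$ is bounded. Each derivative of positive order of $U,\Psi,\psi$ is bounded.
2. $\Psi$ is even, $\Psi(0)=0$, $\Psi'\ge0$ on $[0,\infty)$, and $\Psi'\ge c$ on $[1,\infty)$.
3. On all of $\mathbb R$,
$$D\Psi'+\tfrac12\sigma^2\Psi''\ge1\quad\text{if }p=1,\qquad D\Psi'+\tfrac12\sigma^2\psi''\ge1\quad\text{if }p=2.\tag{6}$$

*Proof:* We first find a unit vector $V$ and a smooth $2\pi$-periodic $U$ such that $\int_0^{2\pi}D/\sigma^2>0$.

Let $p=1$. Take any unit $V\in\mathbf 1^\perp$, and let $\hat Z$ be the restriction of $PZP$ to $\mathbf 1^\perp$. The integral is $n$ times the circulation along $U$ of the field $y\mapsto\hat Zy/(2\|y\|^2+1)$. The Jacobian of this field is
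$$\frac{\hat Z}{2\|y\|^2+1}-\frac{4\hat Zyy^T}{(2\|y\|^2+1)^2}.$$
Suppose it were symmetric everywhere. Taking $y=0$ shows that $\hat Z$ is symmetric. Then $\hat Zy$ is parallel to $y$ for every $y$, so $\hat Z$ is scalar, contrary to Definition 1. Hence some small circle has non-zero circulation. We let $U$ traverse it in the direction that makes the circulation positive.

Let $p=2$, and let $\mathbf b_1,\dots,\mathbf b_n$ be the standard basis. Since $PSP\ne0$, there are a unit $y\in\mathbf 1^\perp$ and indices $i,j$ with $y^TS(\mathbf b_i-\mathbf b_j)\ne0$. Choose $l\notin\{i,j\}$. The two choices $V=(\mathbf b_i-\mathbf b_l)/\sqrt2$ and $V=(\mathbf b_j-\mathbf b_l)/\sqrt2$ give different values of $y^TS(V\circ V)$. We pick one for which this value differs from $y^TS(y\circ y)$. Then
$$G(r)=\frac{y^TS(2r^2\,y\circ y+V\circ V)}{2r^2+1}$$
has a positive derivative on $(0,\infty)$ or on $(-\infty,0)$. Let $r(t)=\pm(2+\cos t)$ take values in that half-line, and set $U=ry$. Integration by parts gives
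$$\int_0^{2\pi}\frac D{\sigma^2}=-\frac n2\int_0^{2\pi}r''G(r)=\frac n2\int_0^{2\pi}r'^2G'(r)>0 .$$

In both cases, scaling $U$ and $V$ by a common positive factor preserves the sign of the integral. We may thus assume $\|U\|,\|V\|\le1/4$. On $[0,\infty)$, multiply $U$ by a smooth cutoff that vanishes near $0$ and equals $1$ on $[1,\infty)$, and then extend $U$ as an odd function. Now $D$ is odd, and $\sigma^2$ is even and bounded away from zero. On $[1,\infty)$, the ratio $D/\sigma^2$ is periodic with positive mean.

For $p=1$, set $\psi=0$, $\Psi(0)=0$ and
$$\Psi'(t)=\int_0^t\frac2{\sigma^2(r)}\exp\Big(-\int_r^t\frac{2D}{\sigma^2}\Big)dr .$$
This solves (6) with equality, and $\Psi'$ is odd. For $0\le r\le t$, the inner integral lies between $c(t-r)-C$ and $C(t-r)$. So $\Psi'$ is bounded, and $\Psi'\ge c$ on $[1,\infty)$. The differential equation bounds the higher derivatives.

For $p=2$, take a smooth, even, **convex** $\Psi$ with $\Psi(0)=0$ and $\Psi'=1$ on $[1,\infty)$. The even function $h=D\Psi'/\sigma^2$ is periodic on $[1,\infty)$ with mean $\bar h>0$. Let $\psi_0$ be even with $\psi_0''=2(\bar h-h)$. Then $\psi_0'$ is periodic on $[1,\infty)$, with some mean $\kappa$. Hence $\psi(t)=\psi_0(t)-\kappa\sqrt{L^2+t^2}$ is bounded, and
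$$D\Psi'+\tfrac12\sigma^2\psi''\ge\sigma^2\big(\bar h-|\kappa|/(2L)\big).$$
Take $L$ large, and multiply $\Psi$ and $\psi$ by a large constant. $\square$

The next lemma shows that one iteration increases a corrected version of $\Psi$ in expectation. Both the lower bound and the divergence result rest on it.

**Lemma 4.** Let the method have order $p\in\{1,2\}$, and let $\alpha_k,\mu_k$ be positive and non-increasing. Put $d_k=\alpha_k-\alpha_{k+1}+\mu_k-\mu_{k+1}$. There are $\mathcal F_k$-measurable random functions $R_k(\omega,t)$, defined for $\omega>0$ and $t\in\mathbb R$, with the following properties.

1. If $\omega\max(\beta_k,\mu_k)\le2$, then $R$, $\partial_tR$ and $\omega\partial_\omega R$ are $\mathcal O(\beta_k)$ for $R\in\{R_k,R_{k+1}\}$.
2. Let $\eta,s\in(0,1]$, let $\omega,t$ be $\mathcal F_k$-measurable, and write $z_i=[\zeta_k^i]_1$, $z_i'=[\zeta_k^i]_2$. Suppose that, on an event in $\mathcal F_k$, we have $\omega\max(\beta_k,\mu_k)\le\eta$ and, for all $i$,
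$$\Big|[g_k]_i-z_i^2\int_0^1U_i\big(t+\omega[e_k]_i+r\omega\mu_kz_i\big)dr-V_iz_iz_i'\Big|\le2s\xi_k^3 .\tag{7}$$
Set $t^+=t+\omega\Delta_k$ and
$$J_k=\frac{\Psi(t^+)-\Psi(t)}\omega+R_{k+1}(\omega,t^+)-R_k(\omega,t).$$
Then, on that event, $J_k=\mathcal O(\beta_k)$ and
$$\mathbf E_k[J_k]\ge\alpha_k^{p+1}\omega^p-\mathcal O(\mathcal E),\qquad\mathcal E=\eta\beta_k^{p+1}\omega^p+s\beta_k+d_k .\tag{8}$$

The constants do not depend on $\eta$, $s$ or the schedules.

*Proof:* We drop the index $k$ from $\alpha,\beta,e,g,\Delta$. Functions written without an argument are evaluated at $t$.

Let $N_i=U_i(z_i^2-1)+V_iz_iz_i'$. Given $\mathcal F_k$, the $N_i$ are independent and centered, with variances $\Sigma_i$. By (7),
$$g=U+N+\mathcal O(\eta+s),\qquad\mathbf E_k[\Delta^2]=\alpha^2\sigma^2+\mathcal O\big(\alpha^2(\eta+s)\big),\tag{9}$$
where the second relation uses $\mathbf 1^TU=0$.

Let $\bar U_k(t)$ be the mean of $U(t+\omega\mu_kz)$ over a standard Gaussian scalar $z$. Gaussian integration by parts in (7) gives $\mathbf E_k[g]_i=[\bar U_k(t+\omega[e]_i)]_i+\mathcal O(s)$. Since $\mathbf 1^T\bar U_k=0$, Taylor expansion yields
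$$\mathbf E_k[\Delta]=-\frac{\alpha\omega}n\bar U_k'^Te-\frac{\alpha\omega^2}{2n}U''^T(e\circ e)+\mathcal O(\eta\beta^3\omega^2+s\beta).\tag{10}$$
Here we used that each derivative of $\bar U_k-U$ is $O(\eta)$.

*Case $p=1$.* Define
$$A=\Psi'U'/n,\qquad R_k(\omega,t)=-\alpha_k\omega A(t)^Tu_k .$$
A second-order expansion of $\Psi$, with (9) and (10), gives
$$\mathbf E_k\Big[\frac{\Psi(t^+)-\Psi(t)}\omega\Big]=-\alpha\omega A^Te+\tfrac12\alpha^2\omega\sigma^2\Psi''+\mathcal O(\mathcal E).$$
Replacing $\alpha_{k+1}A(t^+)$ by $\alpha A(t)$ changes $R_{k+1}$ by $\mathcal O(\mathcal E)$. Hence, by (4),
$$R_{k+1}(\omega,t^+)-R_k(\omega,t)=\alpha\omega A^T(e+\alpha Zg)+\mathcal O(\mathcal E).$$
We add the two relations and take conditional expectations. The terms in $e$ cancel, and $A^TZU=D\Psi'$. So (9) and (6) give (8).

*Case $p=2$.* Define
$$A_k=\tfrac1n(\Psi'+\alpha_k\omega\psi')\bar U_k',\qquad B=\tfrac1{2n}\Psi'U'',$$
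$$v_{k,l}(t)=-\sum_{r=1}^kQ_{r+l}\alpha_{k-r}g_{k-r}+\alpha_kZ_{l+1}U(t),\qquad q_k=\sum_{l\ge0}v_{k,l}\circ v_{k,l},$$
$$R_k(\omega,t)=\alpha_k\psi(t)-\alpha_k\omega A_k(t)^Tu_k-\alpha_k\omega^2B(t)^Tq_k(t).$$
We have $v_{k,l}=\mathcal O(\gamma^l\beta)$, and $v_{k,0}=e$ because $Z=0$. We split $J_k$ into three parts.

The first part is the increment of $\Psi/\omega+\alpha_k\psi$. We use convexity for $\Psi$ and a second-order expansion for $\psi$. By (9), the conditional mean of this part is at least
$$(\Psi'+\alpha\omega\psi')\mathbf E_k[\Delta]+\tfrac12\alpha^3\omega^2\sigma^2\psi''+\mathcal O(\mathcal E).$$
By (10), this equals
$$-\alpha\omega A_k^Te-\alpha\omega^2B^T(e\circ e)+\tfrac12\alpha^3\omega^2\sigma^2\psi''+\mathcal O(\mathcal E).\tag{11}$$

The second part is the increment of $-\alpha_k\omega A_k^Tu_k$. By (4), $u_{k+1}=u_k-e$, which is $\mathcal F_k$-measurable. Also $\|A_{k+1}-A_k\|\le C\omega d_k$. So this part equals
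$$\alpha\omega A_k^Te-\alpha\omega\big(A_k(t^+)-A_k(t)\big)^Tu_{k+1}+\mathcal O(d_k).$$
A second-order expansion and (10) give $\mathbf E_k[A_k(t^+)-A_k(t)]=\mathcal O(\beta^2\omega^2+s\beta\omega)$. The conditional mean of the second part is therefore
$$\alpha\omega A_k^Te+\mathcal O(\mathcal E).\tag{12}$$

The third part is the increment of $-\alpha_k\omega^2B^Tq_k$. From the definition of $v_{k,l}$ and (9),
$$\begin{aligned}v_{k+1,l}(t^+)&=v_{k,l+1}(t)-\alpha Q_{l+1}(g-U)+Z_{l+1}\big(\alpha_{k+1}U(t^+)-\alpha U\big)\\&=v_{k,l+1}(t)-\alpha Q_{l+1}N+\mathcal O\big(\gamma^l(\beta(\eta+s)+\alpha-\alpha_{k+1})\big).\end{aligned}$$
Squaring entrywise and summing over $l$, we obtain
$$\mathbf E_k[q_{k+1}(t^+)]=q_k(t)-e\circ e+\alpha^2S\Sigma+\mathcal O\big(\beta^2(\eta+s)+\beta d_k\big).$$
Replacing $\alpha_{k+1}B(t^+)$ by $\alpha B(t)$ costs $\mathcal O(\mathcal E)$, and $-B^TS\Sigma=D\Psi'$. The conditional mean of the third part is therefore
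$$\alpha\omega^2B^T(e\circ e)+\alpha^3\omega^2D\Psi'+\mathcal O(\mathcal E).\tag{13}$$
Adding (11)–(13) and applying (6) gives (8).

In both cases, property 1 follows from the formula for $R_k$ and Lemma 2. Together with the boundedness of $\Psi'$, it gives $J_k=\mathcal O(\beta_k)$. $\square$

### B. Convergence Rate Analysis

We can now prove the lower bound. The schedules may depend on the horizon $T$, and no relation between $\alpha_k$ and $\mu_k$ is assumed.

**Theorem 1.** Let the method have order $p\in\{1,2\}$. There are $c_0>0$ and $T_0$, depending only on the method and $m$, such that for all $T\ge T_0$ and all non-increasing schedules $\alpha_k,\mu_k\in(0,1]$,
$$\mathrm{err}_T>c_0T^{-p/(2p+1)}.$$

*Proof:* Let $\delta=c_0T^{-p/(2p+1)}$ with $c_0\le1$, and suppose that $\mathrm{err}_T\le\delta$. The constants $C$ below do not depend on $c_0$.

Let $\Lambda=\{1,\frac12,\frac14,\dots\}\cap[\delta,1]$. For $\lambda\in\Lambda$, define
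$$I_\lambda=\{k<T:\max(\beta_k,\mu_k)\le\lambda\},\qquad M_\lambda=\sum_{k\in I_\lambda}\frac{\beta_k}\lambda,\qquad N_\lambda=\sum_{k\in I_\lambda}\Big(\frac{\beta_k}\lambda\Big)^{p+1}.$$
By monotonicity, $I_\lambda$ is a final segment of $\{0,\dots,T-1\}$, and $I_1$ is the whole set.

*Step 1: masked instances force small steps at every scale.* Fix $\lambda$ with $I_\lambda\ne\emptyset$. Let $\omega=\eta/\lambda$ and $s=(\delta/(\lambda T))^{p/(2p+1)}$, so that $s\le1/2$ for large $T$. Take $x_0=0$ and
$$f_j(x)=\int_0^{[x]_1}U_j(\omega y)\,dy+V_j[x]_2+s\|x\|,\qquad j=1,\dots,n .$$
These costs are 1-Lipschitz and sum to $ns\|x\|$. The assumed error bound and Lemma 2 give $\mathbf E|\theta_T|\le\delta/s+C\lambda$.

For each $k\in I_\lambda$, Lemma 4 applies with $t=\omega\theta_k$, and the terms $J_k$ telescope. Since $0\le\Psi(t)\le C|t|$ and $\sum_{k\in I_\lambda}d_k\le2\lambda$, we get
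$$\eta^p\sum_{k\in I_\lambda}\Big(\frac{\alpha_k}\lambda\Big)^{p+1}\le C\Big(\eta^{p+1}N_\lambda+sM_\lambda+1+\frac\delta{s\lambda}\Big).$$
Summing $\beta_k^{p+1}\le\alpha_k^{p+1}+\rho\beta_{k-1}^{p+1}$ over all but the first index of $I_\lambda$ shows that the sum on the left is at least $(1-\rho)N_\lambda-1$. We fix $\eta$ small enough to absorb the first term on the right. This gives
$$N_\lambda\le C\Big(sM_\lambda+1+\frac\delta{s\lambda}\Big).$$

By Young's inequality, the term $CsM_\lambda$ is at most $N_\lambda/2$ plus a constant times $Ts^{1+1/p}$. Our choice of $s$ makes
$$Ts^{1+1/p}=\frac\delta{s\lambda}=T^{\frac p{2p+1}}\Big(\frac\delta\lambda\Big)^{\frac{p+1}{2p+1}} .$$
This quantity is at least $1$ once $T$ is large in terms of $c_0$. It therefore bounds $N_\lambda$ up to a constant. Hölder's inequality gives $M_\lambda\le T^{p/(p+1)}N_\lambda^{1/(p+1)}$. Hence
$$\delta N_\lambda+\delta^2M_\lambda\le Cc_0(\delta/\lambda)^{1/(2p+1)}\qquad\text{for all }\lambda\in\Lambda.\tag{14}$$

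*Step 2: such steps are too small for an unmasked instance.* Now let $s=4\delta$, $x_0=(1,0,\dots,0)$, and
$$f_j(x)=\max\{s|[x]_1|,\ |[x]_2|\},\qquad j=1,\dots,n .$$
The first partial derivative of $f_j$ vanishes outside the wedge $|[x]_2|\le s|[x]_1|$. The density of $[x+\mu\zeta]_2$ is at most $1/(\sqrt{2\pi}\mu)$. So, for $\mu\le1$,
$$|\partial_1f_{j,\mu}(x)|\le s\min(1,s/\mu)\,(1+|[x]_1|).$$
Put $\kappa_k=\alpha_ks\min(1,s/\mu_k)$. By Jensen's inequality and Lemmas 1 and 2,
$$1+\mathbf E|\theta_{k+1}|\ge1+\mathbf E|\theta_k|-\mathbf E\big|\mathbf E_k[\Delta_k]\big|\ge(1-C\kappa_k)(1+\mathbf E|\theta_k|).\tag{15}$$

For each $k<T$, let $\lambda$ be the smallest element of $\Lambda$ with $k\in I_\lambda$. If $\lambda<2\delta$ or $\mu_k>\lambda/2$, then $\kappa_k\le32\delta^2\beta_k/\lambda$. Otherwise $\beta_k>\lambda/2$, and $\kappa_k\le4\delta\le32\delta(\beta_k/\lambda)^{p+1}$. Summing the geometric series in (14), we obtain
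$$\sum_{k<T}\kappa_k\le32\sum_{\lambda\in\Lambda}(\delta^2M_\lambda+\delta N_\lambda)\le Cc_0 .$$
For small $c_0$, (15) then gives $\mathbf E|\theta_T|\ge1/2$.

Finally, (14) gives $T\beta_{T-1}^{p+1}\le N_1\le CT^{p/(2p+1)}$. By Lemma 2, $\mathbf E\|e_T^i\|\le1/6$ for large $T$. Therefore $\mathbf E[f(x_T^i)]-f^\star\ge s/3>\delta$, a contradiction. $\square$

For the matching upper bound we need a last-iterate estimate that tolerates bias.

**Lemma 5.** Let $T\ge2$, $\alpha,\mu>0$, $\nu\ge0$ and $F=f_\mu/n$. Let $X_k$ be adapted, with $X_0=x_0$ and $\operatorname{dist}(x_0,\mathcal X^\star)\le1$. Suppose that for all $k\le T$ we have $X_{k+1}-X_k=\mathcal O(\alpha)$ and, for all $y\in\mathbb R^m$,
$$\mathbf E_k[X_{k+1}-X_k]^T(X_k-y)\le-\alpha\big(F(X_k)-F(y)\big)+\mathcal O\big(\alpha^2+\alpha\nu\|X_k-y\|\big).\tag{16}$$
Then
$$\mathbf E[f(X_T)]-f^\star\le C\Big(\mu+\frac1{\alpha T}+\alpha\log T+\alpha T\nu^2\Big).$$

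*Proof:* Let $v_k=1/(T+1-k)$ for $-1\le k\le T$, so that $1-v_{k-1}=v_{k-1}/v_k=1/(1+v_k)$. Let $y_{-1}=x^\star$ be the minimizer nearest to $x_0$, and define
$$y_k=(1-v_{k-1})y_{k-1}+v_{k-1}X_k,\qquad r_k=\mathbf E\|X_k-y_{k-1}\|^2 .$$
Expand $r_{k+1}$, apply (16) with $y=y_k$, and use Young's inequality on the bias term. This gives
$$r_{k+1}\le(1+v_k)\mathbf E\|X_k-y_k\|^2-2\alpha\mathbf E[F(X_k)-F(y_k)]+C\alpha^2(1+\nu^2/v_k).$$
Since $X_k-y_k=(1-v_{k-1})(X_k-y_{k-1})$, the first term equals $v_{k-1}r_k/v_k$. Multiplying by $v_k$ and summing yields
$$\sum_{k=0}^Tv_k\mathbf E[F(X_k)-F(y_k)]\le C\Big(\frac1{\alpha T}+\alpha\log T+\alpha T\nu^2\Big).$$

By convexity, $v_k(F(X_k)-F(y_k))\ge F(y_k)-F(y_{k-1})$. We use this for $k<T$. For $k=T$, convexity gives $F(X_T)-F(y_T)\ge\frac12(F(X_T)-F(y_{T-1}))$. The left side is thus at least $\frac12\mathbf E[F(X_T)+F(y_{T-1})]-F(x^\star)$. The claim follows from Lemma 1 and $f(y_{T-1})\ge f^\star$. $\square$

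**Theorem 2.** The following hold for all sufficiently large $T$.

1. Let $p=1$, or let $p=2$ and $Z=0$. The constant parameters $\alpha=T^{-(p+1)/(2p+1)}$ and $\mu=T^{-p/(2p+1)}$ give $\mathrm{err}_T\le CT^{-p/(2p+1)}$.
2. If every $f_i$ is convex and $\operatorname{dist}(x_0,\mathcal X^\star)\le1$, then $\alpha=\mu=T^{-1/2}$ give $\mathbf E[f(x_T^i)]-f^\star\le CT^{-1/2}\log T$.
3. There is a non-monotone step-size schedule in $[0,1]$, with a constant smoothing parameter, for which $\mathrm{err}_T\le CT^{-1/2}(\log T)^{3/2}$.

*Proof:* In each case we apply Lemma 5 to a process that stays within $\mathcal O(\alpha)$ of the agents.

For part 1 with $p=1$, Lemmas 1 and 2 give $\nabla f_{i,\mu}(x_k^i)=\nabla f_{i,\mu}(\bar x_k)+\mathcal O(\alpha/\mu)$. So $X_k=\bar x_k$ satisfies (16) with $\nu=\alpha/\mu$.

For $p=2$, take
$$X_k=\bar x_k-\frac\alpha n\sum_i\nabla^2f_{i,\mu}(\bar x_k)u_k^i=\bar x_k+\mathcal O(\alpha^2/\mu).$$
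By (4) with $Z=0$ and the bound on third derivatives,
$$X_{k+1}-X_k=\bar x_{k+1}-\bar x_k+\frac\alpha n\sum_i\nabla^2f_{i,\mu}(\bar x_k)e_k^i+\mathcal O(\alpha^3/\mu^2).$$
The sum cancels the first-order term in the expansion of $\mathbf E_k[\bar x_{k+1}-\bar x_k]$ about $\bar x_k$. Hence
$$\mathbf E_k[X_{k+1}-X_k]=-\alpha\nabla F(X_k)+\mathcal O(\alpha^3/\mu^2),$$
and (16) holds with $\nu=(\alpha/\mu)^2$. Substituting the parameters proves part 1.

For part 2, convexity of $f_{i,\mu}$ gives
$$\nabla f_{i,\mu}(x_k^i)^T(\bar x_k-y)\ge f_{i,\mu}(\bar x_k)-f_{i,\mu}(y)-2\|e_k^i\|.\tag{17}$$
So $X_k=\bar x_k$ satisfies (16) with $\nu=0$.

For part 3, let $L=\lceil\log T/\log(1/\gamma)\rceil$, $T'=\lfloor T/L\rfloor$ and $\alpha=\mu=T'^{-1/2}$. Use the step-size $\alpha$ at times $0,L,\dots,(T'-1)L$, and zero otherwise. At multiples of $L$, the consensus error is $\mathcal O(\rho^L\alpha)$, and $\rho^L\le T^{-1/2}$. Lemma 5 therefore applies to $X_j=\bar x_{jL}$, continued for one more step, with horizon $T'$ and $\nu=T^{-1/2}$. Since $\bar x_T=X_{T'}$, the claim follows. $\square$

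**Remark 1.** For a method of order $p$, the optimal last-iterate rate over non-increasing schedules in $(0,1]$ is thus $\Theta(T^{-p/(2p+1)})$. Part 2 shows that the loss comes from local non-convexity. Part 3, which amounts to the familiar use of several consensus rounds per step (see, e.g., [5]), shows that Theorem 1 needs monotone step-sizes.

### C. Exact Convergence and Divergence

The hard instances in Theorem 1 depend on $T$. Letting the frequency of the masks grow with distance gives a single instance that defeats the whole run.

**Theorem 3.** Let $\alpha_k=\alpha_0(k+1)^{-a}$ and $\mu_k=\mu_0(k+1)^{-b}$, where $\alpha_0,\mu_0,b>0$ and $1/2<a\le1$.

1. Suppose $\mathcal X^\star$ is bounded. If $b<a$, or if every $f_i$ is convex, then $\operatorname{dist}(x_k^i,\mathcal X^\star)\to0$ with probability 1 for every agent.
2. Suppose $b\ge a$ and the method has order 1 or 2. For every $\delta>0$, there is an instance whose unique minimizer is the starting point $x_0$ and on which, with probability at least $1-\delta$, $[x_k^i]_1\to\infty$ for every agent.

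*Proof:* In this proof, constants may also depend on $\alpha_0,\mu_0,a,b$. For these schedules, $\beta_k\le C\alpha_k$.

*Part 1.* By the Borel–Cantelli lemma, $\xi_k$ almost surely grows more slowly than every positive power of $k$. So $\mathbf e_k\to0$, and $\mathbf e_k/\mu_k\to0$ if $b<a$.

The martingale differences $m_k=\bar x_{k+1}-\mathbf E_k[\bar x_{k+1}]$ have summable second moments. Hence $y_k=\bar x_k+\sum_{r\ge k}m_r$ is almost surely well defined, $y_k-\bar x_k\to0$, and
$$y_{k+1}=y_k-\frac{\alpha_k}n\sum_i\nabla f_{i,\mu_k}(x_k^i).$$
Let $r_k=\operatorname{dist}(y_k,\mathcal X^\star)$. Using Lemma 1 when $b<a$, and (17) when the local costs are convex, we get
$$r_{k+1}^2\le r_k^2-\frac{2\alpha_k}n\big(f(y_k)-f^\star-o(1)(1+r_k)\big).$$
Fix $r>0$. Convexity of $f$ and compactness of $\mathcal X^\star$ give a constant $c_r>0$ with $f(y_k)-f^\star\ge c_rr_k$ whenever $r_k\ge r$. So, for large $k$, $r_k^2$ falls by at least a fixed multiple of $\alpha_k$ whenever $r_k\ge r$. Since $\sum_k\alpha_k=\infty$ and $|r_{k+1}-r_k|\le\alpha_k\to0$, we have $\limsup_kr_k\le r$. This proves part 1.

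*Part 2.* We construct a moving barrier $\tau(k)\to\infty$ and show that $\theta_k$ is unlikely to fall behind it.

Choose $K$ with $\max(\beta_k,\mu_k)\le K\alpha_k$, and note that $d_k\le C\alpha_k^2$. Let $\eta\in(0,1/2]$ and $v>0$ be parameters, and put $s=\eta^{p+1}$. Constants $C'$ may depend on $\eta$ and $v$, while constants $C$ may not. None of them depends on $x_0$.

For $r\ge0$, define
$$\tau(r)=v\alpha_0\int_0^r(y+1)^{-a}dy,\qquad\omega(\tau(r))=\frac{\eta(r+1)^a}{2K\alpha_0}.$$
Set $\omega(y)=\omega(0)$ for $y<0$. Since $a\le1$, the function $\omega$ is defined on all of $\mathbb R$, and $\log\omega$ is $1/(v\alpha_0)$-Lipschitz. With $\phi(y)=\int_0^y\omega$, the local costs are
$$f_j(x)=\int_0^{[x]_1}U_j(\phi(y))\,dy+V_j[x]_2+s\|x-x_0\|.$$
They are 1-Lipschitz and sum to $ns\|x-x_0\|$. The point $x_0$ will be chosen last.

Let $\ell=v\alpha_0\log2$, and call $k$ *active* if $|\theta_k-\tau(k)|\le\ell$. Write $\omega_k=\omega(\theta_k)$ and $t_k=\phi(\theta_k)$. For active $k$,
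$$\frac\eta{4K}\le\alpha_k\omega_k\le\frac\eta K,\qquad|\phi(\theta_k+y)-t_k-\omega_ky|\le\frac{C'y^2}{\alpha_k}\quad\text{for }|y|\le\ell .\tag{18}$$
As $U$ is bounded and Lipschitz, it follows that $\|U(\phi(\theta_k+y))-U(t_k+\omega_ky)\|\le C'y^2/\alpha_k$ for all real $y$.

The query points lie within $C\alpha_k\xi_k$ of $\bar x_k$. So the left side of (7), with $(\omega,t)=(\omega_k,t_k)$, is at most $s\xi_k+C'\alpha_k\xi_k^3$. For $k_0$ large, Lemma 4 thus applies at every active $k\ge k_0$ and gives
$$\mathbf E_k[J_k]\ge\Big(\frac\eta{4K}\Big)^p\alpha_k-\mathcal O(\eta^{p+1}\alpha_k+\alpha_k^2).\tag{19}$$

Define $\Phi(y)=\int_0^y\Psi'(\phi(r))\,dr$ and $Y_k=\Phi(\theta_k)+R_k(\omega_k,t_k)$. Suppose $k$ is active and $|\Delta_k|\le\ell$. Then $\omega_{k+1}\le2\omega_k$ and $|\log(\omega_{k+1}/\omega_k)|\le C'|\Delta_k|$. We apply (18) inside the integral defining $\Phi$, and (18) with property 1 of Lemma 4 to $R_{k+1}$. This yields
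$$|Y_{k+1}-Y_k-J_k|\le C'\alpha_k^2\xi_k^C .\tag{20}$$

We next control the random errors along the whole path. Let $q$ be an integer larger than every exponent of $\xi_k$ above, and put $\Xi_k=\sum_{l=0}^k\rho^lw_{k-l}^q$. Hölder's inequality gives $\xi_k^q\le C\Xi_k$. The recursion $\Xi_k=\rho\Xi_{k-1}+w_k^q$ gives
$$(1-\rho)\sum_{k=k_1}^{k_2-1}\alpha_k\Xi_k\le\alpha_{k_1}\Xi_{k_1}+\sum_{k=k_1}^{k_2-1}\alpha_kw_k^q .$$
Now let $m_k=J_k-\mathbf E_k[J_k]$ for active $k\ge k_0$, and $m_k=0$ otherwise. Set
$$\Upsilon=\sup_{k\ge k_0}\alpha_k\Xi_k+\sum_{k\ge k_0}\alpha_k^2\Xi_k+\sup_{k\ge k_0}\Big|\sum_{r=k_0}^km_r\Big|+\sup_{k\ge k_0}\Big|\sum_{r=k_0}^k\alpha_r\big(w_r^q-\mathbf E[w_r^q]\big)\Big|.$$
We have $m_k=\mathcal O(\alpha_k)$ and $\sum_k\alpha_k^2<\infty$. Second-moment bounds and Doob's inequality therefore show that $\mathbf E[\Upsilon]\to0$ as $k_0\to\infty$, uniformly in $x_0$. Also, $|\Delta_k|\le\Upsilon$ for $k\ge k_0$.

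Suppose that $\Upsilon\le\ell$ and that all of $k_1,\dots,k_2$ are active, with $k_1\ge k_0$. Summing (19) and (20) gives
$$\Phi(\theta_{k_2})-\Phi(\theta_{k_1})\ge c_1\sum_{k=k_1}^{k_2-1}\alpha_k-C'\Upsilon,\qquad c_1=\Big(\frac\eta{4K}\Big)^p-C\eta^{p+1}.\tag{21}$$

We now choose the parameters in order. Fix $\eta$ so that $c_1>0$. Let $v=c_1/\sup\Psi'$ and $c_2=\inf_{t\ge1}\Psi'(t)>0$. Take $k_0$ so large that $\tau(k_0)\ge\ell$, $\phi(\tau(k_0))\ge1$, $v\alpha_{k_0}\le\ell/4$, and, with probability at least $1-\delta/2$,
$$\Upsilon\le\ell/4\quad\text{and}\quad C'\Upsilon<c_2\ell/2 .$$
Finally, $\mathbf E|\theta_{k_0}-\theta_0|\le C\sum_{k<k_0}\alpha_k$ for every $x_0$. We can therefore take $[x_0]_1$ so large that $\theta_{k_0}>\tau(k_0)+\ell$ with probability at least $1-\delta/2$.

On the intersection of these two events, $\theta_k-\tau(k)$ changes by at most $\ell/2$ per step from time $k_0$ on. Suppose it first becomes non-positive at time $k_2>k_0$. Let $k_1-1$ be the last earlier time at which it exceeded $\ell$. Then $k_1,\dots,k_2$ are active, and $\theta_{k_1}\ge\tau(k_1)+\ell/2$. Hence
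$$\Phi(\theta_{k_2})-\Phi(\theta_{k_1})\le\Phi(\tau(k_2))-\Phi(\tau(k_1)+\ell/2)\le c_1\sum_{k=k_1}^{k_2-1}\alpha_k-\frac{c_2\ell}2,$$
which contradicts (21). So $\theta_k>\tau(k)$ for all $k\ge k_0$. Since $\tau(k)\to\infty$ and $\mathbf e_k\to0$ almost surely, part 2 follows. $\square$

**Remark 2.** The choice $\mu_k=\alpha_k$ falls under part 2. Without the masks, every agent in that instance would have the convex cost $s\|x-x_0\|$, and part 1 would give convergence. The divergence is caused entirely by masks that leave the global cost unchanged.

## IV. Examples

This section verifies Assumption 2 and Definition 1 analytically for four methods. Each graph has self-loops. The $(i,j)$ entry of a weight matrix is positive if agent $j$ sends to agent $i$, and zero otherwise.

### A. Surplus-Based and Plain Consensus

The method of [1] uses a row-stochastic $W_r$, a column-stochastic $W_c$, and a gain $\epsilon>0$. Starting from $\mathbf y_0=0$, it iterates
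$$\begin{bmatrix}\mathbf x_{k+1}\\\mathbf y_{k+1}\end{bmatrix}=W\begin{bmatrix}\mathbf x_k\\\mathbf y_k\end{bmatrix}-\alpha_k\begin{bmatrix}\mathbf g_k\\0\end{bmatrix},\qquad W=\begin{bmatrix}W_r&\epsilon I\\I-W_r&W_c-\epsilon I\end{bmatrix}.$$
Call the gain *admissible* if $W^l$ converges geometrically to $\frac1n\left[\begin{smallmatrix}\mathbf 1\mathbf 1^T&\mathbf 1\mathbf 1^T\\0&0\end{smallmatrix}\right]$. On a strongly connected digraph, all sufficiently small gains are admissible [3, Theorem 1 and Proposition 2]. Assumption 2 then holds, with $\mathbf 1\mathbf 1^T/n+Q_l$ equal to the upper left block of $W^{l-1}$.

Plain distributed gradient descent [17] is $\mathbf x_{k+1}=A\mathbf x_k-\alpha_k\mathbf g_k$ with $A$ doubly stochastic. On a strongly connected digraph it satisfies Assumption 2 with $Q_l=A^{l-1}P$.

**Proposition 1.** Let the digraph be strongly connected and not complete. Distributed gradient descent has order 1. The surplus-based method has order 1 for all admissible gains except at most one. There is no exception if the diameter is at least three.

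*Proof:* If a weight matrix acts as a scalar $\kappa$ on $\mathbf 1^\perp$, then subtracting $\kappa I$ leaves constant rows. Every agent receives from some other agent, so the graph would be complete. For distributed gradient descent, $Z=(I-A)^{-1}$ on $\mathbf 1^\perp$, which proves the first claim.

For the surplus-based method, let $g\in\mathbf 1^\perp$ and $(x,y)=\sum_{l\ge0}W^l(g,0)$. Then $x=Zg$ and $(I-W)(x,y)=(g,0)$. This gives
$$(I-W_r)x=g+\epsilon y,\qquad(I-W_c)y=g .$$
If $PZP=\lambda P$, then $x-\lambda g$ is a multiple of $\mathbf 1$. Therefore
$$\lambda(I-W_c)(I-W_r)=(1+\epsilon)I-W_c\quad\text{on }\mathbf 1^\perp .\tag{22}$$
The right side is invertible, so $\lambda\ne0$.

If (22) held for two gains, subtraction would show that $(I-W_c)(I-W_r)$ is scalar on $\mathbf 1^\perp$. Then $W_c$ would be scalar there too, which we have excluded.

If the diameter is at least three, choose agents $j$ and $j'$ whose distances to some agent $i$ are three and two. By (22), the difference of its two sides has constant rows. But its $(i,j)$ entry is $0$, while its $(i,j')$ entry is $\lambda[W_cW_r]_{ij'}\ne0$. So (22) fails for every gain. $\square$

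### B. Gradient Tracking and EXTRA

Let $A$ be a symmetric stochastic weight matrix. With $\mathbf x_{-1}=\mathbf x_0$ and $\alpha_{-1}\mathbf g_{-1}=0$, consider
$$\mathbf x_{k+1}=A_1\mathbf x_k-A_0\mathbf x_{k-1}-\alpha_k\mathbf g_k+\alpha_{k-1}\mathbf g_{k-1}.$$
The choice $(A_1,A_0)=(2A,A^2)$ is gradient tracking [18], with the step-size placed inside the tracked quantity. The choice $(A_1,A_0)=(I+A,(I+A)/2)$ is EXTRA [19].

**Proposition 2.** On every connected undirected graph with $n\ge3$, both methods satisfy Assumption 2 with $Z=0$. They have order 2 for Lebesgue-almost every choice of edge weights.

*Proof:* The coefficient matrices in (2) are polynomials $h_l(A)$, where
$$\sum_{l\ge1}h_l(\lambda)z^{-l}=\frac{z-1}{\pi_\lambda(z)}.$$
Here $\pi_\lambda(z)=(z-\lambda)^2$ for gradient tracking, and $\pi_\lambda(z)=z^2-(1+\lambda)z+(1+\lambda)/2$ for EXTRA. In both cases $h_l(1)=1$, so $Q_l=h_l(A)P$.

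The eigenvalues of $A$ on $\mathbf 1^\perp$ lie in $(-1,1)$. For such $\lambda$, the roots of $\pi_\lambda$ lie in the open unit disk. So $Q_l$ decays geometrically, and evaluating at $z=1$ gives $Z=0$.

The entries of $S$ are rational functions of the edge weights. Indeed, they are obtained by summing the powers of the Kronecker square of the companion matrix of the recursion on $\mathbf 1^\perp$. It therefore suffices to find one choice of weights with $PSP\ne0$.

Choose a vertex $i$ whose removal leaves the graph connected. Let the weights of its edges tend to zero, keeping the other edge weights fixed. Exactly one eigenvalue $\lambda$ of $A$ on $\mathbf 1^\perp$ tends to $1$, and the others stay in a compact subset of $(-1,1)$. Up to sign, the unit eigenvector for $\lambda$ tends to $y=P\mathbf b_i/\|P\mathbf b_i\|$.

Since $h_l(\lambda)\to1$ for each $l$, we have $\sum_lh_l(\lambda)^2\to\infty$. The corresponding sums for the other eigenvalues stay bounded. By the Cauchy–Schwarz inequality,
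$$\frac S{\sum_lh_l(\lambda)^2}\to(y\circ y)(y\circ y)^T .$$
For $n\ge3$, the vector $y\circ y$ is not constant. Hence $PSP\ne0$ near the limit. $\square$

## V. Conclusions

Zero-sum masks leave a convex problem unchanged, but they change what linear gradient-free consensus methods can achieve on it. On the networks and weights of Section IV, the optimal last-iterate rate over non-increasing schedules in $(0,1]$ is $T^{-1/3}$ for surplus-based and plain consensus, and $T^{-2/5}$ for gradient tracking and EXTRA. For the power-law schedules of Theorem 3, exact convergence on all instances with a bounded solution set holds precisely when the smoothing parameter decays more slowly than the step-size.

These bounds concern the methods of Definition 1 with the oracle (1), and not all distributed algorithms. We have not determined how the constants depend on the dimension and the network, nor the optimal rate for averaged outputs.
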